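# Recovering Coron's Conditions for Feedback Stabilizability from the Adversary Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adversary condition of Kvalheim and Koditschek is strengthened by applying it to products of a control system with auxiliary polynomial systems. For systems on analytic manifolds with closed subanalytic velocity sets, and target sets of nonzero Čech-Euler characteristic, the resulting necessary condition for stabilizability is shown to be equivalent to a stable homotopy condition of Coron's type. For point stabilization of analytic control-affine systems with $m\ge1$ independent inputs, it implies Kvalheim's homology condition (for open neighborhoods). In that setting the two are equivalent if $m\le 2$, but not in general if $m\ge3$.

## 1 Introduction

Let
$$\dot x=f(x,u) \tag{1}$$
be a control system on a manifold $X$, and let $A\subset X$ be compact. Two families of topological tests can show that no continuous feedback makes $A$ asymptotically stable.

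The first originates with Brockett, who proved that $f$ must attain all small values if a point of $\mathbb R^n$ is stabilizable [1]. Kvalheim and Koditschek replaced constant values by vector fields. Their **adversary condition** asks that every sufficiently small continuous vector field near $A$ meet the image of $f$. It is necessary for stabilizability whenever the Euler characteristic $\chi(A)$ is nonzero [2].

The second originates with Coron. If a point of $\mathbb R^n$ is stabilizable, then $f$, viewed as a map from the complement of its zero set to $\mathbb R^n\setminus0$, must induce surjections on homology and on stable homotopy in degree $n-1$ [3]. The homological test was extended to submanifolds by Mansouri [4], and to compact sets by Kvalheim, whose version is called the **homology condition** [5].

Known comparisons favor the second family. Coron's condition implies Brockett's [3]. Kvalheim proved that the homology condition implies the adversary condition if the control space is a vector bundle, $X$ is orientable, and $\chi(A)\neq0$, and that this can fail for other fiber bundles [6]. Jongeneel, Scolamiero, and Johansson restored the implication for a class of fiber bundles by modifying the adversary condition [7]. No converse appears to be known. Indeed, adversaries seem able to detect only whether a degree vanishes, whereas Coron's test also distinguishes degree $2$ from degree $1$.

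The question addressed here is whether this weakness persists when the adversary may act on two systems at once. Place (1) beside an uncoupled polynomial system, called a *partner*, chosen so that the pair would satisfy the adversary condition if $A$ were stabilizable. One can then test the pair. For instance, a quadratic partner built from the Hopf map distinguishes degree $2$ from degree $1$ (Example 1). How much can such tests detect?

The main result (Theorem 2) gives the exact answer when $X$ is analytic, the image of $f$ is closed and subanalytic, and $\chi(A)\ne0$. Passing the test with every admissible partner is equivalent to a stable homotopy condition on the image of $f$. A specified subclass of partners yields the homological version of that condition. No orientability or bundle structure is assumed. There are two consequences.

- For analytic $f(x,u)$, each of Coron's two conditions is equivalent to a family of adversary conditions once integrators are added (Corollary 1).
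- For point stabilization of analytic control-affine systems with $m\geq 1$ independent inputs, the order in [6] is reversed: the adversary test with partners implies the homology condition for open neighborhoods. The converse holds for $m\le2$ and fails for every $m\ge3$ (Theorem 3).

The proof has two main steps. Stable linear states let an adversary react to the velocity as well as the state (Lemma 2). Every map from a finite spectrum to the sphere spectrum is, up to mutual factorization, the class of a polynomial system at the origin (Lemma 3).

Several ingredients are borrowed. The relation between unremovable zeros and cohomotopy (Lemma 1) is classical [8] and was developed further by Franek and Krčál [9]. Products of essential maps were studied by Holsztyński [10]. The first step of Lemma 3 is Seifert's approximation argument [11].

Topological tools are collected in §2, and partners are defined in §3. The necessary conditions are formulated in §4 and compared in §5. A different refinement of Coron's condition, using Čech cohomology, appears in [12] and is not treated here.

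## 2 Preliminaries

A continuous vector field is **uniquely integrable** if its maximal trajectories are unique. Suppose that a compact invariant set $A$ is asymptotically stable for such a field. Sublevel sets of a smooth Lyapunov function then give arbitrarily small neighborhoods $S$ of $A$ that are compact manifolds with boundary. The field points inward at $\partial S$ and does not vanish on $S\setminus A$. The **Čech-Euler characteristic** $\chi(A)$ is defined and equals $\chi(S)$ [2, Prop. 1], [6, §2].

Homology and cohomology have integer coefficients, $|\cdot|$ is the maximum norm, and $I=[-1,1]$. Two facts about subanalytic sets are needed [13, Chs. 8, 9]. Compact subanalytic pairs are triangulable. Also, a closed subanalytic set $Z\ni0$ in Euclidean space has a **local conic structure**: a radius-preserving homeomorphism of a small closed ball about $0$ carries the part of $Z$ in the ball to the cone on its intersection with the boundary sphere.

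Standard stable homotopy theory is used freely [14, Part III]. The sphere spectrum is $\mathbf S$, and $Y[k]$ is the $k$-fold suspension of $Y$. For a pair of spaces, $C(K,K')$ is the suspension spectrum of the mapping cone of $K'_+\to K_+$. Its homotopy and homology groups are $\pi^s_*(K,K')$ and $H_*(K,K')$.

Given $e\colon Y\to\mathbf S$, write $\bar e\in H^0(Y)$ for the pullback of $1\in H^0(\mathbf S)$. Two maps into $\mathbf S$ are **equivalent** if each factors through the other. Equivalence preserves the images of $e$ on $\pi_0$ and $H_0$. It also preserves the vanishing of $de$, $d\bar e$, and $e\wedge e'$, for any integer $d$ and any map $e'$.

A continuous map $\varphi\colon K\to\mathbb R^r$ with zero set $Z$ has a **class**
$$e(\varphi)\colon\ Y(\varphi):=C(K,K\setminus Z)[-r]\longrightarrow C(\mathbb R^r,\mathbb R^r\setminus0)[-r]\simeq\mathbf S .$$
This is its relative stable cohomotopy Euler class. Naturality, homotopy invariance, and excision give the following properties.

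- **(E1)** $e(\varphi\circ\iota)$ factors through $e(\varphi)$ for every continuous $\iota\colon K'\to K$.
- **(E2)** The class is unchanged if $\varphi$ is restricted to an open set containing $Z$, or is deformed through maps with zero set $Z$.
- **(E3)** $e(\varphi\times\varphi')=e(\varphi)\wedge e(\varphi')$. In particular, $e(\varphi\times\mathrm{id}_{I^j})=e(\varphi)$.

Here classes are identified along homotopy equivalences of their domains, so signs play no role.

The Spanier-Whitehead dual of a finite spectrum $Y$ is $DY$. The facts needed about duality are these [14, 15, 16].

- **(D1)** For finite $W$ there are natural isomorphisms $H^0(DW)\cong H_0(W)$ and $[Y\wedge DW,\mathbf S]\cong[Y,W]$. Given $e\colon Y\to\mathbf S$ and $c\colon\mathbf S\to W$, the second sends $e\wedge Dc$ to $c\circ e$.
- **(D2)** For compact Euclidean neighborhood retracts $Z'\subset Z\subset\mathbb R^a$, there is an equivalence $C(\mathbb R^a\setminus Z',\mathbb R^a\setminus Z)\simeq DC(Z,Z')[a]$, natural under inclusions.
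- **(D3)** If a smooth map on an open subset of $\mathbb R^a$ has a compact regular zero set $T$, its class is dual to the fundamental class $[T]\in\pi^s_{\dim T}(T_+)$ defined by the induced normal framing.

Call $\varphi$ **essential** if there is $\delta>0$ such that every continuous map uniformly within $\delta$ of $\varphi$ has a zero. The next lemma is known (cf. [8], [9, Thm A]); a proof is included for convenience.

**Lemma 1.** *Let $\varphi\colon K\to\mathbb R^r$ be continuous with zero set $Z$.*

*(a) If $e(\varphi)\circ s\ne0$ for some map $s$ from a finite spectrum, then $\varphi$ is essential.*

*(b) If $(K,Z)$ is a compact triangulable pair, then $Y(\varphi)$ is finite. If also $e(\varphi)=0$, then $\varphi\times\mathrm{id}_{I^j}$ is inessential for large $j$.*

*Proof.* (a) The set $K\setminus Z$ is the increasing union of the open sets $K_\delta=\{|\varphi|>\delta\}$. Hence $s$ factors through $C(K,K_\delta)[-r]$ for some $\delta>0$. A nowhere-zero map within $\delta$ of $\varphi$ would be straight-line homotopic to $\varphi$ as a map $(K,K_\delta)\to(\mathbb R^r,\mathbb R^r\setminus0)$. This would force $e(\varphi)\circ s=0$.

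(b) Given $\delta>0$, let $Q$ be the complement of a small open regular neighborhood of $Z$. Then $Q$ is a compact subpolyhedron containing $\{|\varphi|\ge\delta\}$, and $Q\hookrightarrow K\setminus Z$ is a homotopy equivalence. Thus $Y(\varphi)$ is finite.

Now let $e(\varphi)=0$. After replacing $\varphi$ by $\varphi\times\mathrm{id}_{I^j}$, it may be assumed that $\dim K\le2r-4$. Choose $Q$ as above for an arbitrary $\delta$. In the exact sequence
$$\pi_s^{r-1}(K_+)\to\pi_s^{r-1}(Q_+)\to\pi_s^r(K,Q),$$
the first two groups are the sets of homotopy classes of maps to $\mathbb R^r\setminus0$, by Freudenthal's theorem. The coboundary of $[\varphi|_Q]$ is $\pm e(\varphi)=0$. By exactness and homotopy extension, $\varphi|_Q$ extends to a nowhere-zero map $\psi$ on $K$. The map $\max(|\varphi|,\delta)\,\psi/|\psi|$ is nowhere zero and within $2\delta$ of $\varphi$. ∎

## 3 Control Systems and Partners

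The framework is that of [6]. A **control system** on a smooth $n$-manifold $X$ consists of continuous maps $\pi\colon U\to X$ and $f\colon U\to TX$ with $f(U_x)\subset T_xX$, where $U_x=\pi^{-1}(x)$. A compact set is **stabilizable** if, for some continuous section $u$ of $\pi$, the field $f\circ u$ is uniquely integrable and the set is invariant and asymptotically stable for it. The **product** of two systems is $f\times f'\colon U\times U'\to T(X\times X')$.

Fix an embedding $X\subset\mathbb R^r$, taken to be the identity if $X=\mathbb R^n$. Let $P_x\colon\mathbb R^r\to T_xX$ be orthogonal projection. For compact $N\subset X$, define
$$\Gamma_N=\{(x,y)\in N\times I^r:\ P_xy\in f(U_x)\},\qquad p_N(x,y)=y .$$
Write $e_N\colon Y_N\to\mathbf S$ for the class of $p_N$. By (E1), $e_N$ factors through $e_{N'}$ when $N\subset N'$. For a product system, $\Gamma_{N\times N'}=\Gamma_N\times\Gamma_{N'}$, so its class is the smash product of the two classes.

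A system is **tame** if $X\subset\mathbb R^r$ is a real-analytic submanifold and the velocity set $f(U)$ is closed and subanalytic in $TX$. Examples are analytic systems on analytic fiber bundles with compact fiber, and analytic control-affine systems with pointwise independent input fields. Products of tame systems are tame. For a tame system and compact subanalytic $N$, Lemma 1(b) applies to $p_N$. Every compact set has arbitrarily small neighborhoods $N$ of this kind.

A **partner** with $m\geq 0$ inputs is a system $g$ on $\mathbb R^{q+m}$ of the form
$$\dot w=(\sigma(w),v),\qquad v\in\mathbb R^m,$$
where $\sigma\colon\mathbb R^{q+m}\to\mathbb R^q$ is polynomial and $\sigma(0)=0$. Its target set is always the origin. For a small closed ball $N$ about $0$, one has $\Gamma_N\cong N\times I^m$ and $p_N=\sigma\times\mathrm{id}$, so $e_N=e(\sigma|_N)$. By the local conic structure, this class does not depend on the radius. It is denoted by $e_g\colon Y_g\to\mathbf S$.

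Products of partners are partners, after reordering coordinates. Two partners without inputs are used repeatedly:
$$\ell^j:\ \dot y=-y\ \text{ on }\mathbb R^j,\qquad\qquad \kappa_d:\ \dot z=z^{|d|}\ \text{ on }\mathbb C\quad(d\in\mathbb Z\setminus0).$$
Their classes are the maps $\mathbf S\to\mathbf S$ of degrees $\pm1$ and $|d|$.

## 4 Necessary Conditions for Stabilizability

Fix a control system $f$. Fix also a compact set $A$ that is invariant and asymptotically stable for some uniquely integrable field $G$, not necessarily related to $f$. Assume from now on that
$$d:=\chi(A)\ne0 .$$

The first two conditions are those compared in [6]. An **adversary** over $N$ is a continuous vector field $F$ over $N$. It is **defeated** if $F(x)\in f(U_x)$ for some $x\in N$.

**Adversary condition.** For each compact neighborhood $N$ of $A$ there is $\delta>0$ such that all adversaries over $N$ with $|F|<\delta$ are defeated.

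For $O\subset X$, let $\Sigma_O$ be the subset of $\pi^{-1}(O)$ on which $f\neq0$.

**Homology condition.** For all sufficiently small open neighborhoods $N$ of $A$,
$$G_*H_\bullet(N\setminus A)\subset f_*H_\bullet(\Sigma_{N\setminus A})\quad\text{in }H_\bullet(T_{N\setminus A}X\setminus0).$$

Open neighborhoods are used here as in the original formulation [5]; non-open ones are also allowed in [6]. For brevity, a system **passes** if it satisfies the adversary condition. For a product, the target set is the product of the target sets.

An adversary depends only on the state, whereas a perturbation of $p_N$ may also depend on the velocity. Stable linear states remove this difference.

**Lemma 2.** *Let $N\subset X$ be compact.*

*(a) If $p_N$ is essential, then all sufficiently small adversaries over $N$ are defeated.*

*(b) If $f(U)$ is closed and $p_N$ is inessential, then $f\times\ell^r$ has arbitrarily small undefeated adversaries over $N\times\mathbb R^r$.*

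*Proof.* (a) For small $F$, the map $(x,y)\mapsto y-F(x)$ has a zero on $\Gamma_N$. At that zero, $F(x)=P_xy\in f(U_x)$.

(b) Given $0<\delta\le1$, there is a continuous $a\colon\Gamma_N\to\mathbb R^r$ with $|a|\le\delta$ and $a(x,y)\ne y$ everywhere. Since $\Gamma_N$ is closed, $a$ extends to $N\times\mathbb R^r$ with the same bound. Consider the adversary
$$F(x,y)=\big(P_xa(x,y),\,-a(x,y)\big).$$
If it is defeated at $(x,y)$, the second component gives $y=a(x,y)\in I^r$. The first then gives $P_xy\in f(U_x)$. Thus $(x,y)\in\Gamma_N$, contradicting the choice of $a$. ∎

**Proposition 1.** *Let $f$ be tame, with any compact target set. Then $f\times\ell^j$ passes for every $j\ge0$ if and only if $e_N\ne0$ for every compact subanalytic neighborhood $N$ of that set.*

*Proof.* Over the product of $N$ with a cube about $0$, the class of $f\times\ell^j$ is $e_N$. If these classes are nonzero, then $f\times\ell^j$ passes by Lemmas 1(a) and 2(a). If some $e_N$ vanishes, then $p_N\times(-\mathrm{id}_{I^j})$ is inessential for large $j$ by Lemma 1(b). Lemma 2(b), applied to $f\times\ell^j$, shows that $f\times\ell^{j}\times\ell^{r+j}$ does not pass. ∎

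A partner $g$ is **admissible** if $g\times\kappa_d\times\ell^j$ passes for every $j\ge0$. By Proposition 1,
$$g\text{ is admissible}\iff d\,e_g\ne0. \tag{2}$$
If $A$ is a point, this says that $g$ continues to pass however many stable linear states are adjoined.

A partner is **homologically admissible** if $d\,\bar e_g\neq0$. Concretely, $\bar e_g$ is the pullback by $\sigma$ of the generator of $H^q(\mathbb R^q,\mathbb R^q\setminus0)$, taken on a small ball relative to the complement of $\sigma^{-1}(0)$. Such partners are admissible by (2).

**Partner condition.** The product $f\times g$ passes for every admissible partner $g$.

The next condition is an analogue of Coron's for compact sets, formulated for the image of $f$.

**Stable homotopy condition.** For each compact neighborhood $N$ of $A$, the image of
$$(p_N)_*\colon\pi_r^s\big(\Gamma_N,\Gamma_N\setminus p_N^{-1}(0)\big)\to\pi_r^s(\mathbb R^r,\mathbb R^r\setminus0)\cong\mathbb Z$$
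contains $\chi(A)$.

The same requirement with $H_r$ in place of $\pi^s_r$ is called the **degree condition**. The two say that $d$ lies in the image of $e_N$ on $\pi_0$ and on $H_0$, respectively. The first implies the second through the Hurewicz homomorphism.

The following theorem does not require tameness. Its first part adapts the index arguments of [3, 4].

**Theorem 1.** *If $A$ is stabilizable, the stable homotopy condition holds. If the stable homotopy condition holds, so does the partner condition.*

*Proof.* Let $F$ be a stabilizing closed-loop field, and let $S\subset N$ be a Lyapunov sublevel set. On a thin tubular neighborhood of $\operatorname{int}S$ in $\mathbb R^r$, define
$$\varphi(x+\nu)=F(x)-\nu,\qquad x\in\operatorname{int}S,\quad \nu\perp T_xX.$$
Its zero set $Z$ is compact, and its total index is $(-1)^r\chi(S)=\pm d$ by the Poincaré-Hopf theorem.

Restrict $\varphi$ to the open set $O=\{|\varphi|<1\}$. There it factors through $p_N$ via $x+\nu\mapsto(x,\varphi(x+\nu))$. The fundamental class in $\pi^s_r(\mathbb R^r,\mathbb R^r\setminus Z)\cong\pi_r^s(O,O\setminus Z)$ is sent by $\varphi$ to the total index. This proves the first assertion.

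For the second, choose $s\colon\mathbf S\to Y_N$ with $e_N\circ s=d$. If $g$ is admissible, then (2) gives
$$(e_N\wedge e_g)\circ(s\wedge\mathrm{id}_{Y_g})=d\,e_g\ne0 .$$
Since $Y_g$ is finite, Lemmas 1(a) and 2(a) apply to $f\times g$ over the product of $N$ with any small ball. Hence $f\times g$ passes. ∎

## 5 Relationships Between the Conditions

The following example shows how a partner can expose an obstruction that adversaries otherwise miss.

**Example 1.** Let $f$ be the system $\dot x=y^2$, $\dot y=u$ with $x,y,u\in\mathbb C$, and let $A=\{0\}$. Its class is the map $\mathbf S\to\mathbf S$ of degree $2$. So $f$ passes, although it violates Coron's condition.

Let $g_\eta$ be the one-input partner on $\mathbb R^4=\mathbb C^2$ defined by
$$\sigma(w_1,w_2)=\big(2w_1\bar w_2,\ w_1\bar w_1-w_2\bar w_2\big)\in\mathbb C\times\mathbb R .$$
Its class is the stable Hopf map $\eta\ne0$, so it is admissible. By Theorem 1, its product with any system passes at every stabilizable point of that system.

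The unactuated part of $f\times g_\eta$ is the map $(y,w)\mapsto(y^2,\sigma(w))$ from $\mathbb R^6$ to $\mathbb R^5$. Its only zero is the origin, and on a surrounding sphere it represents $2\eta=0\in\pi_5(S^4)$. An arbitrarily small change therefore removes the zero. Thus $f\times g_\eta$ does not pass, and an adversary certifies that $A$ is not stabilizable.

Treating all systems in this way requires a large supply of partners.

**Lemma 3.** *Let $L$ be a nonempty finite complex, $m\ge1$, and $z\in\pi^s_{m-1}(L_+)$. There is a partner with $m$ inputs whose class is equivalent to the dual $Dz\colon D(L_+)[m-1]\to\mathbf S$. Consequently, every map from a finite spectrum to $\mathbf S$ is equivalent to the class of a partner.*

*Proof.* In this proof $\|\cdot\|$ is the Euclidean norm.

*Step 1: a polynomial zero set representing $z$.* By the Pontryagin-Thom theorem, $z$ is represented by a closed stably framed $(m-1)$-manifold $T$ and a map $\gamma\colon T\to L$. After adding a bounding sphere, $T$ is nonempty.

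Embed $L$ as a polyhedron in the open unit ball $B\subset\mathbb R^a$, with $a>2m$. Choose an open set $O\subset B$ containing $L$ and a retraction $\rho\colon O\to L$. Approximating $\gamma$ by an embedding, regard $T$ as a submanifold of $O$ whose inclusion is homotopic to $\gamma$ in $O$. Its normal bundle has rank $k=a-m+1>m+1$, so the stable framing comes from a normal framing.

This framing defines a map from a closed tubular neighborhood of $T$ to $\mathbb R^k$ with regular zero set $T$. By excision, the obstructions to extending it over $\bar B$ without further zeros lie in the groups $H^{i+1}(\bar B,T;\pi_i(S^{k-1}))$. These vanish for $i\ge m$ because $\dim T=m-1$, and for $i<m$ because $i<k-1$.

Take a smooth extension and approximate it in $C^1(\bar B)$ by a polynomial map $\tau\colon\mathbb R^a\to\mathbb R^k$. This changes the framed zero set only by a small isotopy. It may therefore be assumed that $T=\tau^{-1}(0)\cap\bar B$, framed by $d\tau$.

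*Step 2: enlarging the zero set.* Let $L'\subset O$ be the compact union of $L$ and the image of a homotopy from the inclusion of $T$ to $\gamma$. The compact set $\bar B\setminus O$ is disjoint from $L'$, and $\tau$ does not vanish on it. Let $b$ be a polynomial closely approximating a continuous function that is $0$ on $L'$ and large on $\bar B\setminus O$. Then $h=1-b\|\tau\|^2$ satisfies
$$h=1\text{ on }T,\qquad h>0\text{ on }L',\qquad h<0\text{ on }\bar B\setminus O .$$
Define $\psi\colon\mathbb R^a\times\mathbb R\to\mathbb R^{k+1}$ by
$$\psi(x,y)=\big(y^2-h(x)\big)^2\,\big(\tau(x),\,y-1\big).$$
Its zero set in $\bar B\times\mathbb R$ is the compact semialgebraic set
$$Z=\{(x,y)\in\bar B\times\mathbb R:\ y^2=h(x)\}\subset O\times\mathbb R ,$$
which contains $T\times\{1\}$. Choose $\varepsilon>0$ so small that $Z$ lies in the ellipsoid $E=\{Q<1\}$, where $Q(x,y)=\|x\|^2+\varepsilon y^2$.

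On $E\setminus Z$, the map $\psi$ is a positive multiple of $(\tau,y-1)$. The latter has regular zero set $T\times\{1\}$ in $E$. By (D2) and (D3), $e(\psi|_E)$ is therefore dual to the class $z'\in\pi^s_{m-1}(Z_+)$ of the inclusion $T\times\{1\}\subset Z$.

The map $Z\to L$ given by $(x,y)\mapsto\rho(x)$ sends $z'$ to $z$. The map $L\to Z$ given by $x\mapsto(x,\sqrt{h(x)})$ sends $z$ to $z'$, since the same formula is defined on all of $L'$. Hence $e(\psi|_E)$ is equivalent to $Dz$.

*Step 3: concentrating the class at a point.* Write $\xi=(x,y)$, fix an even integer $M>\deg\psi$, and define the polynomial map
$$\sigma\colon\mathbb R^{a+3}\to\mathbb R^{k+2},\qquad \sigma(\xi,s,t)=\big(Q(\xi)+s^2-t^2,\ t^M\psi(\xi/t)\big).$$
It vanishes at $0$ and defines a partner with $(a+3)-(k+2)=m$ inputs. Its zero set $Z_\sigma$ is a cone, so its classes on all balls about $0$ agree with its class on $\mathbb R^{a+3}$.

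At a nonzero point of $Z_\sigma$, the first equation gives $t\ne0$ and $\xi/t\in\bar E$. The remaining equations give $\xi/t\in Z\subset E$, and hence $s\ne0$. Thus $Z_\sigma\setminus0$ lies in the open set $\{st\ne0,\ \xi/t\in E\}$.

This open set has four components, according to the signs of $s$ and $t$. Each has coordinates
$$(\xi/t,\ \lambda,\ |t|)\in E\times\mathbb R\times(0,\infty),\qquad \lambda=\log\frac{s^2}{t^2-Q(\xi)} .$$
The two entries of $\sigma$ are positive multiples of $\lambda$ and $\psi(\xi/t)$. By (E2) and (E3), the class of $\sigma$ on $\mathbb R^{a+3}\setminus0$ is given by $e(\psi|_E)$ on each of four wedge summands. It is therefore equivalent to $Dz$.

It remains to restore the origin. Since $Z\ne\varnothing$, the cone $Z_\sigma$ contains a closed ray $R$ starting at $0$. Put $V=\mathbb R^{a+3}\setminus Z_\sigma$. Because $\mathbb R^{a+3}\setminus R$ is contractible, the composite
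$$C(\mathbb R^{a+3}\setminus R,V)\to C(\mathbb R^{a+3}\setminus0,V)\to C(\mathbb R^{a+3},V)$$
is a homotopy equivalence. So the classes of $\sigma$ on $\mathbb R^{a+3}$ and on $\mathbb R^{a+3}\setminus0$ are equivalent. This proves the first assertion.

Finally, a map $Y\to\mathbf S$ with $Y$ finite is dual to a map $\mathbf S\to DY$. For some $m\ge1$, the spectrum $DY[m-1]$ is the suspension spectrum of a pointed finite complex $L$. This is a retract of the suspension spectrum of $L_+$, so the second assertion follows from the first. ∎

The main result can now be proved.

**Theorem 2.** *Assume that $f$ is tame and $\chi(A)\ne0$.*

*(a) The partner condition holds if and only if the stable homotopy condition holds.*

*(b) The product $f\times g$ passes for every homologically admissible partner $g$ if and only if the degree condition holds.*

*Proof.* The "if" part of (a) is contained in Theorem 1.

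For the "if" part of (b), let $N$ be a compact subanalytic neighborhood of $A$. Choose $\beta\in H_0(Y_N)$ with $(e_N)_*\beta=d$. The cohomology class of $e_N\wedge e_g$ is $\bar e_N\times\bar e_g$, and its slant product with $\beta$ is $d\,\bar e_g\ne0$. Hence $e_N\wedge e_g\ne0$, and $f\times g$ passes by Proposition 1.

Now suppose that the stable homotopy condition fails on some neighborhood $N$. It then fails on all smaller ones, so $N$ may be taken subanalytic. Form the cofiber sequence of finite spectra
$$Y_N\xrightarrow{\ e_N\ }\mathbf S\xrightarrow{\ c\ }W. \tag{3}$$
Since $d$ is not in the image of $e_N$ on $\pi_0$, exactness gives $d\,c\ne0$.

By Lemma 3, there is a partner $g$ whose class is equivalent to $Dc\colon DW\to\mathbf S$. Then $d\,e_g\ne0$, so $g\times\ell^j$ is admissible for every $j$ by (2). On the other hand, (D1) identifies $e_N\wedge Dc$ with $c\circ e_N=0$. Therefore
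$$e_N\wedge e_g=0 .$$
By Proposition 1, applied to the tame system $f\times g$, the product $f\times(g\times\ell^j)$ does not pass for some $j$. Thus the partner condition fails, which proves (a).

If the degree condition fails on $N$, apply exactness in homology to (3) instead. It gives $d\,c_*(1)\neq0$ in $H_0(W)\cong H^0(DW)$. Hence $d\,\bar e_g\ne0$, so the partner $g\times\ell^j$ constructed above is homologically admissible. This proves (b). ∎

Coron's original conditions are special cases. Let $f\colon\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ satisfy $f(0,0)=0$, with $n\ge2$, and put $\Sigma_\varepsilon=\{\|(x,u)\|<\varepsilon,\ f\ne0\}$. His conditions ask that $f\colon\Sigma_\varepsilon\to\mathbb R^n\setminus0$ be surjective on reduced $\pi^s_{n-1}$, respectively on $H_{n-1}$, for all $\varepsilon>0$.

**Corollary 1.** *For analytic $f$, Coron's stable homotopy condition holds if and only if the system $\dot x=f(x,u)$, $\dot u=v$ passes at the origin with every admissible partner. His homological condition holds if and only if that system passes with every homologically admissible partner.*

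*Proof.* The extended system is tame, and its class on a small ball $N$ is $e(f|_N)$. Since balls are contractible, boundary homomorphisms identify its stable homotopy and degree conditions with Coron's. Now apply Theorem 2. ∎

The last theorem compares the partner condition with the homology condition itself.

**Theorem 3.** *Let $A=\{0\}\subset\mathbb R^n$ with $n\ge2$. Let*
$$f(x,u)=f_0(x)+\sum_{i=1}^mu_if_i(x),\qquad u\in\mathbb R^m,\quad m\ge1,$$
*be analytic, with $f_1,\dots,f_m$ pointwise linearly independent.*

*(a) The homology condition holds if and only if $f\times g$ passes for every homologically admissible partner $g$. In particular, the partner condition implies the homology condition.*

*(b) If $m\le2$, the homology condition implies the partner condition.*

*(c) For every $m\ge3$, some polynomial system of this form satisfies the homology and adversary conditions but not the partner condition.*

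*Proof.* Put $q=n-m$. Complete $f_1,\dots,f_m$ to an analytic frame on a small open ball $B$ about $0$, and use this frame to trivialize the tangent bundle. After a state-dependent translation of $u$,
$$f(x,u)=(\sigma(x),u),$$
where $\sigma$ is analytic and $\mathbb R^q$-valued. Let $Z=\sigma^{-1}(0)$.

The frame is homotopic to a constant one. By (E2) and (E3), the class of $f$ on a small ball is therefore that of $\sigma$. The degree condition thus says that
$$\sigma_*\colon H_q(B,B\setminus Z)\to\mathbb Z\quad\text{is onto for all small }B. \tag{4}$$
For open $O\subset B$, the Künneth theorem gives
$$H_n(O\times\mathbb R^m,\Sigma_O)\cong H_q(O,O\setminus Z), \tag{5}$$
compatibly with the degrees of $f$ and $\sigma$.

If (4) holds, then $0\in Z$. In that case $B$ is taken so small that $Z\cap\bar B$ is a cone on $L=Z\cap\partial B$. It may also be assumed that $G$ does not vanish on $B\setminus0$, where it has degree $\pm1$ by the Poincaré-Hopf theorem.

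(a) By Theorem 2(b), it suffices to show that the homology condition is equivalent to (4). The homology condition with $N=B$ provides a class in $H_{n-1}(\Sigma_B)$ on which $f$ has degree $\pm1$. This class bounds in $B\times\mathbb R^m$, so (5) yields (4).

Conversely, assume (4). Let $N\subset B$ be an open neighborhood of $0$, let $O$ be a component of $N\setminus0$, and let $\zeta\in H_k(O)$. Fix $u_0\ne0$ and put $F=f(\cdot,u_0)$. Then $F_*\zeta\in f_*H_k(\Sigma_O)$, so it suffices to prove the same for $G_*\zeta-F_*\zeta$.

If $k\ge n$, then $\zeta=0$. If $k<n-1$, the projection $O\times(\mathbb R^n\setminus0)\to O$ is an isomorphism on $H_k$, so $G_*\zeta=F_*\zeta$.

Let $k=n-1$, and suppose that $\zeta$ is $w$ times the generator of $H_{n-1}(B\setminus0)$. Since $F$ is null-homotopic as a map to $\mathbb R^n\setminus0$,
$$G_*\zeta-F_*\zeta=(0,\pm w)\in H_{n-1}(O)\oplus\mathbb Z=H_{n-1}\big(O\times(\mathbb R^n\setminus0)\big).$$
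If $\beta\in H_n(O\times\mathbb R^m,\Sigma_O)$ has degree $\pm w$ under $f$, then $f_*\partial\beta=(0,\pm w)$. By (5), it remains to find a class of degree $\pm w$ in $H_q(O,O\setminus Z)$.

Alexander duality identifies this group with $H^m_c(O\cap Z)$, naturally for open inclusions [17, §VIII.7]. By (4), there is $\alpha\in H_c^m(B\cap Z)$ of degree $1$. Since $m\ge1$, it comes from $H^m_c((B\setminus0)\cap Z)$. As $(B\setminus0)\cap Z\cong L\times(0,1)$, the class $\alpha$ is the image of $\theta\smile\gamma$, where $\theta\in H^{m-1}((B\setminus0)\cap Z)$ and $\gamma$ generates $H^1_c(B\setminus0)$.

The Poincaré dual $\gamma_\zeta\in H_c^1(O)$ of $\zeta$ maps to $\pm w\gamma$. Hence $\theta\smile\gamma_\zeta\in H^m_c(O\cap Z)$ maps to $\pm w\alpha$. It has degree $\pm w$, as required.

(b) Assume the homology condition, and hence (4). Let $W=(Z\cap\bar B)/L$, the unreduced suspension of $L$, with $W=S^0$ if $L$ is empty. By (D2), $Y(\sigma|_B)\simeq DW[m]$. The Hurewicz map from $\pi_0$ to $H_0$ of this spectrum is thus the natural map
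$$\pi_s^m(W)\to\tilde H^m(W).$$
It is onto for $m=1$ because $S^1=K(\mathbb Z,1)$. It is onto for $m=2$ because each class in $\tilde H^2(W)\cong H^1(L)$ is induced by the suspension of a map $L\to S^1$. So (4) implies the stable homotopy condition, and Theorem 1 gives the partner condition.

(c) Let $K$ be the $(m-3)$-fold suspension of $\mathbb CP^2$, and let $z\in\pi^s_{m-1}(K)$ be the inclusion of its bottom cell. Since $K$ is a stable retract of $K_+$, Lemma 3 gives a polynomial system $f$ of the required form, with $m$ inputs, whose class is equivalent to $Dz$.

A generator of $H^{m-1}(K)$ evaluates to $1$ on $z$, so (4) holds. Hence $f$ satisfies the homology condition by the proof of (a), and it passes by Proposition 1.

The top cell of $K$ is attached by $\eta$, so $z\wedge\eta=0$. Dually, the class of $f\times g_\eta$ vanishes, where $g_\eta$ is the partner of Example 1. By Proposition 1, $f$ does not pass with the admissible partner $g_\eta\times\ell^j$ for some $j$. ∎

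**Remark 1.** Nothing is gained by allowing arbitrary tame systems with compact target sets as partners, with admissibility defined in the same way. The proof of Theorem 1 applies to them unchanged. On the other hand, no finite list of admissible partners suffices, even when $A$ is a point. For a large prime $k$, each partner $g$ on the list has $k\,e_g\ne0$. Then $\dot z=z^k$ passes with all of them but violates the degree condition.

**Remark 2.** Adversaries see only the image of $f$. For this reason, the integrators in Corollary 1 and the control-affine hypothesis in Theorem 3 cannot simply be dropped. For example, $\dot z=u^2$ with $z,u\in\mathbb C$ has the same image as $\dot z=u$ and satisfies the partner condition at the origin, but it violates Coron's homological condition. Finally, Theorem 3 concerns only point stabilization. No implication from the partner condition to the homology condition is claimed for general $A$.

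## References

1. R. W. Brockett, Asymptotic stability and feedback stabilization, in *Differential Geometric Control Theory*, Birkhäuser, 1983, 181–191.
2. M. D. Kvalheim and D. E. Koditschek, Necessary conditions for feedback stabilization and safety, *J. Geom. Mech.* 14 (2022); arXiv:2106.00215.
3. J.-M. Coron, A necessary condition for feedback stabilization, *Systems Control Lett.* 14 (1990), 227–232.
4. A.-R. Mansouri, Local asymptotic feedback stabilization to a submanifold: topological conditions, *Systems Control Lett.* 56 (2007), 525–528.
5. M. D. Kvalheim, Obstructions to asymptotic stabilization, *SIAM J. Control Optim.* 61 (2023); arXiv:2205.07840.
6. M. D. Kvalheim, Relationships between necessary conditions for feedback stabilizability, arXiv:2312.16752.
7. W. Jongeneel, M. Scolamiero, and K. H. Johansson, On necessary conditions for feedback stabilizability when the control space is a fiber bundle, arXiv:2611.12143.
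8. E. Spanier, Borsuk's cohomotopy groups, *Ann. of Math.* 50 (1949), 203–245.
9. P. Franek and M. Krčál, Persistence of zero sets, arXiv:1507.04310.
10. W. Holsztyński, On the product and composition of universal mappings of manifolds into cubes, *Proc. Amer. Math. Soc.* 58 (1976), 311–314.
11. H. Seifert, Algebraische Approximation von Mannigfaltigkeiten, *Math. Z.* 41 (1936), 1–17.
12. B. Christopherson and F. Jafari, A refinement in Čech cohomology of Coron's necessary condition, arXiv:2602.17845.
13. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
14. J. F. Adams, *Stable Homotopy and Generalised Homology*, University of Chicago Press, 1974.
15. A. Dold and D. Puppe, Duality, trace, and transfer, in *Proceedings of the International Conference on Geometric Topology*, PWN, 1980, 81–102.
16. M. F. Atiyah, Thom complexes, *Proc. London Math. Soc.* 11 (1961), 291–310.
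17. A. Dold, *Lectures on Algebraic Topology*, Springer, 1972.
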